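# Dimension-Free Stochastic Gradient Descent for Semi-Discrete Optimal Transport at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-discrete optimal transport divides a continuous source among $k$ target points with given masses. Stochastic gradient descent (SGD) minimizes its dual energy at rate $O(1/T)$, but the known explicit constant grows with the dimension and with the inverse of the smallest target mass. We remove both dependences. Let the source be within density ratio $\kappa$ of a log-concave law with Poincaré constant $C_P$, and let the targets lie in a ball of radius $R_Y$. After $\lceil2k\log k\rceil$ initial steps, SGD with logarithmically scaled coordinate steps has expected dual-energy error at most $168\,\kappa R_Y\sqrt{C_P}\,k/T$ for every $T\ge1$. The algorithm uses no projection, and the proof needs no smoothness, target separation, or bounded support. The main tool is an exponential form of convexity, valid at all potentials, including those with empty cells. It follows from any transport variance inequality, so the analysis also applies to other costs. For every vector of target masses, a high-dimensional lower bound shows that no estimator improves the rate by more than a universal factor.

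## 1 Introduction

In semi-discrete optimal transport (OT), a continuous distribution is sent to $k$ sites with prescribed masses $\nu_1,\dots,\nu_k$. The solution is described by $k$ potentials that minimize a convex energy $E$. A single source sample gives an unbiased gradient of $E$, so SGD remains usable in dimensions where the transport cells cannot be constructed.

The guarantees for SGD, however, deteriorate in exactly this setting. The closest earlier result is that of Anonymous (2026, Theorems 3.3 and 4.5). It concerns a Hölder density with ratio $\kappa=f_{\max}/f_{\min}$ on a convex body in $\mathbb R^d$ of diameter $D_X$. After $T$ batches of size $B$, clipped SGD has expected error

$$O\Big(\frac{\beta^2U_0}{aT^2}+\frac1{aBT}\Big),\qquad\text{where}\quad \frac1a\ge\frac{e\,(d+1)\,\kappa^2D_XR_Y}{\nu_{\min}}. \tag{1}$$

Here $U_0$ bounds the initial squared distance, and the smoothness constant $\beta$ diverges when two sites approach each other. For the uniform source on the unit cube and $n=BT$ samples, the sampling term is at least of order $d^{3/2}R_Y/(\nu_{\min}n)$. We obtain order $R_Yk/n$, for the cube and the standard Gaussian alike.

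**Geometric background.** The dual formulation goes back to the power diagrams of Aurenhammer et al. (1998). Kitagawa et al. (2019) bound its curvature when no cell is small. Delalande & Mérigot (2023) and Letrouit & Mérigot (2026) express curvature through variance inequalities. Anonymous (2026) differentiates such an inequality to get a Hessian bound, then integrates that bound along segments. The integration costs the factor $(d+1)\kappa$ in (1).

**Stochastic optimization and step sizes.** Genevay et al. (2016) applied SGD to the semi-dual problem. Genans et al. (2025a,b) proved $O(1/T)$ rates for the unregularized problem, with problem-dependent constants. Applications such as flow matching use a high-dimensional Gaussian source and a whole dataset as the target (Mousavi-Hosseini et al., 2026). They raise the question we address: *how many samples per target does SGD need, uniformly over the dimension, the sites, and the masses?*

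The proof has two main steps. We first integrate the Hessian bound along straight lines in the variables $e^{h_i/K}$, where $K$ is the constant of the variance inequality. This loses nothing and gives an inequality between any two potentials. We then track a product of two exponential sums in place of the squared distance to the minimizer. With logarithmic steps, its expected change has a bound free of $\nu_{\min}$.

**Contributions.**

- **A dimension-free rate.** A variance inequality with constant $K$ alone yields expected error $84Kk/T$ after $O(k\log k)$ initial steps (Theorem 3.3 and Proposition 4.1).
- **An explicit constant.** For quadratic cost, one can take $K=2\kappa R_Y\sqrt{C_P}$, also for unbounded sources. Entropic regularization $\varepsilon$ only adds $\varepsilon$ to $K$ (Theorem 3.4).
- **Growth on the whole space.** We prove a global lower bound on the energy. It implies restricted strong convexity without the factor $(d+1)\kappa$ (Theorem 4.3).
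- **Optimality.** The rate $Kk/n$ is minimax over our class of problems, up to a universal constant, once $n\ge\max\{6k\log k,\,1/\nu_{\min}\}$ (Theorem 5.1).

Section 2 sets up the problem. Section 3 gives the algorithm and its rate, and Section 4 verifies the condition it needs. Section 5 treats optimality. The remaining proofs are in Appendix A.

## 2 Semi-discrete optimal transport

Let $\mu$ be a probability measure on $\mathbb R^d$. Fix $k\ge2$ distinct sites $y_i$ and masses $\nu_i>0$ with sum one. We seek a map that sends mass $\nu_i$ to $y_i$ and minimizes the mean cost $\frac12\|x-y\|^2$. Let $R_Y$ be the radius of a ball containing the sites. The Poincaré constant of a law $\sigma$ is the least $C_P$ such that $\operatorname{Var}_\sigma(\zeta)\le C_P\int\|\nabla\zeta\|^2d\sigma$ for all smooth $\zeta$.

**Assumption 2.1.** There are a probability measure $\sigma$ with a log-concave density and constants $0<c_-\le c_+$ such that $c_-\sigma\le\mu\le c_+\sigma$. With $C_P$ the Poincaré constant of $\sigma$, we set

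$$\kappa=c_+/c_-,\qquad K_0=2\kappa R_Y\sqrt{C_P}. \tag{2}$$

Every log-concave law has $C_P<\infty$ (Bobkov, 1999). The standard Gaussian has $C_P=1$, and the unit cube has $C_P=\pi^{-2}$. The uniform law on a convex body has $C_P\le D_X^2/\pi^2$ (Payne & Weinberger, 1960). In particular, Assumption 2.1 covers the setting of (1).

**The dual energy.** Define the scores $s_i(x)=\langle x,y_i\rangle$ and their means $\bar s_i=\int s_i\,d\mu$. The dual problem is to minimize

$$E(h)=F(h)-\langle\nu,h\rangle,\qquad F(h)=\int\phi_h\,d\mu,\qquad \phi_h(x)=\max_i\{s_i(x)+h_i\}.$$

The *label* of $x$ is the maximizing index, and the points with label $i$ form the $i$th Laguerre cell. Ties have measure zero. Hence $F$ is convex and $C^1$, and $\nabla F(h)=p(h)$ is the law of the label of $X\sim\mu$. Also

$$F(h+c\mathbf 1)=F(h)+c,\qquad F(h)\ge\max_i(h_i+\bar s_i). \tag{3}$$

For every positive probability vector $q$, (3) makes $F-\langle q,\cdot\rangle$ coercive modulo constants. Thus $p(g)=q$ has a solution, which can be shifted so that $F(g)=0$. We write $h^*$ for a minimizer of $E$, so that $p(h^*)=\nu$. For a vector $v$, put $\operatorname{Var}_q(v)=\sum_iq_iv_i^2-\langle q,v\rangle^2$ and $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

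**Other costs and regularization.** These facts hold for any integrable scores $s_i=-c(\cdot,y_i)$ whose pairwise differences have atomless laws. They also hold with entropic regularization $\varepsilon>0$. In that case $\phi_h=\varepsilon\log\sum_ie^{(s_i+h_i)/\varepsilon}$, and the label of $x$ is drawn with probabilities

$$\omega_i(x)=e^{(s_i(x)+h_i-\phi_h(x))/\varepsilon}.$$

Results that do not invoke Assumption 2.1 hold in this generality. The unregularized problem is $\varepsilon=0$.

**An exactly solvable example.** Take $d=k$, $\varepsilon=0$, and $y_i=e_i$, the coordinate vectors. Let $X_i=G_i+\log\nu_i$ with independent standard Gumbel variables $G_i$. The classical logit formula gives

$$F(h)=F(0)+\log\sum_i\nu_ie^{h_i},\qquad p_i(h)\propto\nu_ie^{h_i}. \tag{4}$$

This example is an equality case of the condition below, and it underlies our lower bound.

## 3 Stochastic gradient descent and its convergence

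We state one condition on the energy and derive the rate from it. Section 4 establishes the condition.

### 3.1 The condition and the algorithm

**(A) Exponential convexity with constant $K>0$.** For all $h,g\in\mathbb R^k$,

$$\sum_ip_i(h)\,e^{(g_i-h_i)/K}\le e^{(F(g)-F(h))/K}.$$

By Jensen's inequality, (A) persists when $K$ increases. Its limit as $K\to\infty$ is ordinary convexity. Example (4) satisfies it with equality for $K=1$. In proofs we may take $K=1$, by dividing the scores, the potentials, and $\varepsilon$ by $K$.

> **Algorithm 1: SGD with logarithmic steps and weighted averaging**
>
> **Require:** source sampler, sites and masses, $K$, initial point $h_{\rm in}$, integers $m\ge0$ and $T\ge1$.
>
> Set $h_{-m}=h_{\rm in}$. For $t=-m,\dots,T-1$:
>
> 1. Draw a fresh $X_t\sim\mu$ and compute its label $J_t$ at $h_t$.
> 2. Set $w_t=\max\{t,0\}+6k$ and $\rho_t=6/w_t$.
> 3. Set $h_{t+1}=h_t-K\log(1+\rho_t/\nu_{J_t})\,e_{J_t}$.
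>
> **Return** $\bar h_T=\sum_{t=0}^{T-1}w_th_t\big/\sum_{t=0}^{T-1}w_t$.

The usual stochastic gradient is $e_{J_t}-\nu$, and common shifts of the potentials have no effect. For equal masses, Algorithm 1 is therefore ordinary unprojected SGD with step $K\log(1+k\rho_t)$. For general masses, it agrees to first order in $\rho_t$ with SGD preconditioned by $\operatorname{diag}(\nu)^{-1}$. The logarithm limits the step for very light targets.

Each sample costs $O(kd)$ operations, and the state has size $O(k)$. The scores of a batch can be computed together and the labels then processed in order. The arithmetic cost per sample is thus the same as for (1).

### 3.2 One-step estimate and convergence rates

We measure the error by

$$Q(h)=e^{(F(h)-F(h^*))/K}\sum_i\nu_ie^{(h_i^*-h_i)/K}.$$

**Lemma 3.1 (Error measure and initialization).** *Assume (A). The function $Q$ is convex, and*

$$Q(h)-1\ge\max\Big\{\frac{E(h)-E(h^*)}K,\ \frac{\operatorname{Var}_\nu(h-h^*)}{K^2}\Big\}. \tag{5}$$

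*Moreover, $Q(-\bar s)\le k$. If (A) also holds with constant $K/2$, then $\mathbb E\,Q(-s(X))\le\pi k/2$ for $X\sim\mu$.*

The proof is in Appendix A.1. The next lemma is the central step of the analysis.

**Lemma 3.2 (One-step estimate).** *Assume (A). For each $r>0$ there is a function $P_r$ with $1\le P_r\le(1+kr)Q$ and the following property. If $0<\rho\le r$, $J\sim p(h)$, and $h'=h-K\log(1+\rho/\nu_J)e_J$, then*

$$\mathbb E\,P_r(h')\le P_r(h)-\rho\,\big(Q(h)-1-kr\big). \tag{6}$$

*Proof.* Take $K=1$ and $F(h^*)=0$. Choose $g$ with $p(g)=(\nu+r\mathbf 1)/(1+kr)$ and $F(g)=0$. Define

$$U(h)=\sum_i\nu_ie^{h_i^*-h_i},\qquad V(h)=\sum_i(\nu_i+r)e^{h_i-g_i},\qquad P_r=UV.$$

Then $Q=e^FU$. Condition (A) with base point $g$ gives

$$V(h)\le(1+kr)e^{F(h)}, \tag{7}$$

so $P_r\le(1+kr)Q$. Dropping $r$ from $V$ and applying Jensen's inequality to both factors gives $P_r\ge e^{\langle\nu,h^*-g\rangle}=e^{E(g)-E(h^*)}\ge1$.

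The update changes one term of each sum:

$$U(h')=U(h)+\rho e^{h_J^*-h_J},\qquad V(h')=V(h)-\rho\,\frac{\nu_J+r}{\nu_J+\rho}\,e^{h_J-g_J}\le V(h)-\rho e^{h_J-g_J}.$$

Multiplying and discarding the negative cross term,

$$P_r(h')\le P_r(h)+\rho V(h)e^{h_J^*-h_J}-\rho U(h)e^{h_J-g_J}.$$

Condition (A) with base point $h$, together with Jensen's inequality, gives

$$\mathbb E\,e^{h_J^*-h_J}\le e^{-F(h)},\qquad \mathbb E\,e^{h_J-g_J}\ge\big(\mathbb E\,e^{g_J-h_J}\big)^{-1}\ge e^{F(h)}.$$

Take expectations and use (7) to obtain (6). □

**Theorem 3.3 (Rate under exponential convexity).** *Assume (A), and let $\xi=e^{-m/(2k)}\,\mathbb E\,Q(h_{\rm in})$ be finite. For every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,Q(\bar h_T)-1\le\frac{84k}T+\frac{72k^2\xi}{T^2}. \tag{8}$$

*If $\xi\le11$, the last term can be omitted, and then*

$$\mathbb E[E(\bar h_T)-E(h^*)]\le\frac{84Kk}T,\qquad \mathbb E\operatorname{Var}_\nu(\bar h_T-h^*)\le\frac{84K^2k}T. \tag{9}$$

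**Proof outline.** During the $m$ constant steps, (6) contracts $P_{1/k}$ geometrically to a constant level. Afterwards the steps decrease, so (6) with $r=\rho_j$ telescopes from any time $j$. A weighted sum over $j$ bounds the weighted mean of $Q(h_t)-1$. Appendix A.2 gives the details.

**Theorem 3.4 (Main result).** *Under Assumption 2.1, let $\varepsilon\ge0$. Run Algorithm 1 with $K=K_0+\varepsilon$, $h_{\rm in}=-\bar s$, and $m=\lceil2k\log k\rceil$. Then for all positive masses and all $T\ge1$,*

$$\mathbb E[E(\bar h_T)-E(h^*)]\le84\,\big(2\kappa R_Y\sqrt{C_P}+\varepsilon\big)\,\frac kT. \tag{10}$$

*If the source mean is unknown, double $K$ and start from $h_{\rm in}=-s(X)$ for one additional sample $X$. The bound then holds with $168$ in place of $84$.*

*Proof.* Proposition 4.2 below gives (A) with constant $K_0+\varepsilon$. Lemma 3.1 gives $\xi\le\pi/2$ in both cases. Apply (9). □

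## 4 Explicit estimates for the convexity constant

We first reduce (A) to a local curvature bound. We then prove that bound with a dimension-free constant and deduce restricted strong convexity.

### 4.1 From a variance inequality to exponential convexity

**Proposition 4.1 (Local-to-global principle).** *Each of the following implies (A) with the same constant $K$.*

1. *$F$ is $C^2$ and $\operatorname{Var}_{p(h)}(v)\le K\,v^\top\nabla^2F(h)v$ for all $h,v$.*
2. *$\varepsilon=0$ and, for all $h,g$,*

$$\operatorname{Var}_\mu(\phi_g-\phi_h)\le K\langle g-h,\,p(g)-p(h)\rangle. \tag{11}$$

The proof, in Appendix A.3, shows that $e^{F/K}$ is a convex function of the variables $e^{h_i/K}$. Condition (A) is its tangent inequality. Empty cells need no separate treatment.

The analysis behind (1) starts from (11) with $K=e\kappa D_XR_Y$ (Letrouit & Mérigot, 2026, Theorem 2.1). With that same input, Theorem 3.3 already removes $\beta$, the clipping, and the factor $(d+1)\kappa$, and it replaces $1/\nu_{\min}$ by $k$. It applies equally to any other source and cost for which (11) holds.

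### 4.2 A dimension-free constant

**Proposition 4.2 (Log-concave sources and bounded perturbations).** *Under Assumption 2.1, for every $\varepsilon\ge0$, condition (A) holds with $K=K_0+\varepsilon$.*

This replaces the diameter of the source by $\sqrt{C_P}$. The proof tests the curvature against gradient fields and integrates by parts once. Only the bound on the slopes of $\phi_h$ enters, so the range of $\phi_h$ plays no role (Appendix A.4).

### 4.3 Growth and restricted strong convexity

**Theorem 4.3 (Global growth).** *Assume (A). For every $h\in\mathbb R^k$ and $u=h-h^*$,*

$$\langle\nabla E(h),u\rangle\ge E(h)-E(h^*)\ge K\log\sum_i\nu_ie^{(u_i-\langle\nu,u\rangle)/K}\ge\frac{\operatorname{Var}_\nu(u)}{2K+\operatorname{osc}(u)}. \tag{12}$$

*Proof.* The first inequality is convexity, and the second is (A) with base point $h^*$. For the third, take $K=1$ and shift $u$ so that $\langle\nu,u\rangle=0$. Put $c=\log\sum_i\nu_ie^{u_i}$ and $z_i=u_i-c$. Then $z_i\ge-\operatorname{osc}(u)$ and

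$$c=\sum_i\nu_i(e^{z_i}-1-z_i).$$

For $z\ge0$ we have $e^z-1-z\ge z^2/2$. For $z<0$ we have $e^z-1-z\ge z^2/(2+|z|)$, which is equivalent to $\tanh(|z|/2)\le|z|/2$. Finally, $\sum_i\nu_iz_i^2\ge\operatorname{Var}_\nu(u)$. □

In particular, $h^*$ is unique up to a constant. If $\sum_iu_i=0$, then $\operatorname{Var}_\nu(u)\ge\nu_{\min}\|u\|^2$. For $\varepsilon=0$, the restricted strong convexity constant on $\{\operatorname{osc}(h)\le D\}$ is therefore at least

$$\frac{\nu_{\min}}{4\kappa R_Y\sqrt{C_P}+\operatorname{osc}(h^*)+D}.$$

Theorem 4.5 of Anonymous (2026) has $e(d+1)\kappa^2D_XR_Y$ as the first term of the denominator, and an upper bound on $\operatorname{osc}(h^*)$ as the second.

## 5 How sharp is the rate?

Throughout this section the cost is quadratic and $\varepsilon=0$. Table 1 compares the leading coefficients of $1/n$, where $n$ counts source samples. Note that $k\le1/\nu_{\min}$, and the ratio of the two can be arbitrarily large.

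| Source | Coefficient in Anonymous (2026), at least | Coefficient in (10), at most |
|---|---|---|
| Density ratio $\kappa$ on a convex body | $8e(d+1)\kappa^2D_XR_Y/\nu_{\min}$ | $54\,\kappa D_XR_Yk$ |
| Uniform on $[0,1]^d$ | $8e(d+1)\sqrt d\,R_Y/\nu_{\min}$ | $54\,R_Yk$ |
| Standard Gaussian | not covered | $168\,R_Yk$ |

*Table 1: Sampling terms. The last column doubles if the source mean is unknown.*

The remaining factor $k$ is necessary. An *estimator* below is any possibly randomized function $\hat h$ of $n$ independent source samples, the sites, and the masses. Its *risk* is $\mathbb E[E(\hat h)-\min E]$.

**Theorem 5.1 (Minimax lower bounds).**

1. *Fix $K>0$, positive masses $\nu$, and $n\ge1/\nu_{\min}$. There are sites in $\mathbb R^k$ and a finite family of sources satisfying Assumption 2.1 with $K_0\le K$, on which every estimator has worst-case risk at least $Kk/(8640\,n)$.*
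2. *Let $k=2^d$, take the sites $d^{-1/2}\{-1,1\}^d$ with equal masses, and let $n\ge k$. Over densities on $[-1,1]^d$ with $f_{\max}/f_{\min}\le5/3$, every estimator has worst-case risk at least $k/(3200\,d^3n)$.*

For $n\ge6k\log k$, initialization takes at most half of the samples. The second form of Theorem 3.4 then has risk at most $336Kk/n$ whenever $K_0\le K$. Part 1 matches this up to a universal constant. Part 2 shows that the rate is already optimal up to logarithms for densities bounded above and below on a cube of dimension $\log_2k$.

## 6 Conclusion and limitations

A transport variance inequality suffices for SGD to reach error $O(Kk/T)$. For log-concave sources and their bounded perturbations, $K$ is controlled by the target radius, the density ratio, and the Poincaré constant. Apart from the initial phase, accuracy $\delta$ costs $O(K/\delta)$ samples per target.

The algorithm needs an upper bound on $K$, and the guarantee scales linearly with that bound. The initial phase uses $O(k\log k)$ samples, and we do not know whether this logarithm is necessary. Labels are processed sequentially, so the improvement concerns samples and arithmetic, with no claim about parallel depth. The lower bounds let the dimension grow with $k$, and we do not claim that the factor $k$ is optimal in fixed dimension. The numerical constants are not optimized, and we report no experiments.

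## A Complete proofs

### A.1 Proof of Lemma 3.1

Take $K=1$ and $F(h^*)=0$, and put $u=h-h^*$.

**Error bounds.** The function $Q(h)=\sum_i\nu_ie^{F(h)-u_i}$ is a sum of exponentials of convex functions, hence convex. Jensen's inequality gives

$$Q(h)\ge e^{F(h)-\langle\nu,u\rangle}=e^{E(h)-E(h^*)}\ge1+E(h)-E(h^*).$$

Condition (A) with base point $h^*$ gives $e^{F(h)}\ge\sum_j\nu_je^{u_j}$. Hence

$$Q(h)\ge\sum_{i,j}\nu_i\nu_j\cosh(u_i-u_j)\ge1+\operatorname{Var}_\nu(u).$$

**Known means.** Write $b=h+\bar s$. In (A), keep $g_j=h_j$ and send the other coordinates of $g$ to $-\infty$. By dominated convergence $F(g)\to b_j$, so $p_j(h)e^{F(h)}\le e^{b_j}$. Summing over $j$ gives

$$F(h)\le\log\sum_je^{b_j}. \tag{13}$$

By (3), $h_i^*\le-\bar s_i$. Therefore

$$Q(h)\le\sum_{i,j}\nu_ie^{b_j-b_i}. \tag{14}$$

At $h=-\bar s$, the right side equals $k$.

**Unknown means.** If (A) holds with constant $1/2$, the argument for (13) gives $F(h)\le\frac12\log\sum_le^{2b_l}$. Fix $i\ne j$ and let $Z=(s_i(X)-\bar s_i)-(s_j(X)-\bar s_j)$. Take $b_j=0$ and $b_i=-t$, and send the other $b_l$ to $-\infty$. Since $\phi_h\ge\max\{s_i+h_i,s_j+h_j\}$, we get $\mathbb E(Z-t)_+\le\frac12\log(1+e^{-2t})$ for every real $t$. Consequently,

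$$\mathbb E\,e^Z=\int_{\mathbb R}\mathbb E(Z-t)_+\,e^t\,dt\le\frac12\int_0^\infty\log(1+x^{-2})\,dx=\frac\pi2.$$

At $h=-s(X)$, the exponent $b_j-b_i$ in (14) equals $Z$, and it vanishes for $i=j$. Thus $\mathbb E\,Q(-s(X))\le\pi k/2$. □

### A.2 Proof of Theorem 3.3

Put $q_t=\mathbb E\,Q(h_t)-1\ge0$. These numbers are finite, because a step multiplies $Q$ by at most $1+\rho_t/\nu_{\min}$. Given the past, $J_t$ has law $p(h_t)$, so Lemma 3.2 applies at each step.

**The initial phase.** For $t\le0$ we have $\rho_t=1/k$. Take $r=1/k$, so that $Q\ge P_r/2$. For $t<0$, (6) gives

$$\mathbb E\,P_r(h_{t+1})-4\le\Big(1-\frac1{2k}\Big)\big(\mathbb E\,P_r(h_t)-4\big).$$

Since $P_r(h_{\rm in})\le2Q(h_{\rm in})$, it follows that

$$\mathbb E\,P_{\rho_0}(h_0)\le4+2\xi. \tag{15}$$

**Telescoping from each time.** Fix $0\le j<T$. Since $\rho_t\le\rho_j$ for $t\ge j$, we may sum (6) with $r=\rho_j$. Using $1\le P_r\le(1+kr)Q$ and $k\rho_j\le1$, we obtain

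$$\sum_{t=j}^{T-1}\rho_t(q_t-k\rho_j)\le\mathbb E\,P_{\rho_j}(h_j)-1\le2q_j+k\rho_j. \tag{16}$$

For $j=0$, (15) also gives

$$\sum_{t=0}^{T-1}\rho_t(q_t-k\rho_0)\le3+2\xi. \tag{17}$$

**Weighted summation.** Let $\ell=6k$, so that $w_t=t+\ell$ and $\rho_tw_t=6$ for $t\ge0$. Multiply (16) by $w_j$, sum over $j$, and add $\ell^2/2$ times (17). On the left, the coefficient of $q_t$ is

$$\rho_t\Big(\frac{\ell^2}2+\sum_{j=0}^tw_j\Big)\ge\frac{\rho_tw_t^2}2=3w_t.$$

The quantity subtracted at time $t$ is

$$k\rho_t\Big(\frac{\ell^2\rho_0}2+\sum_{j=0}^tw_j\rho_j\Big)=k\rho_t\big(3\ell+6(t+1)\big)\le6k\rho_tw_t=36k.$$

The right side equals $2\sum_jw_jq_j+6kT+18k^2(3+2\xi)$. Hence

$$\sum_{t=0}^{T-1}w_tq_t\le42kT+54k^2+36k^2\xi.$$

The weights sum to $T(T-1+12k)/2\ge T(T+11k)/2$. By convexity of $Q$,

$$\mathbb E\,Q(\bar h_T)-1\le\frac{84kT+(108+72\xi)k^2}{T(T+11k)}.$$

This implies (8). If $\xi\le11$, then $108+72\xi\le900<84\cdot11$, so the right side is at most $84k/T$. Now (9) follows from (5). □

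### A.3 Proof of Proposition 4.1

Take $K=1$. Both hypotheses imply that, for every $h$ and whenever $v_\tau\to v$,

$$\liminf_{\tau\downarrow0}\ \tau^{-1}\langle v_\tau,\,p(h+\tau v_\tau)-p(h)\rangle\ge\operatorname{Var}_{p(h)}(v). \tag{18}$$

This is immediate under the first hypothesis. Under the second, we linearize as in Anonymous (2026, Proposition 4.2). Put $g=h+\tau v_\tau$ in (11) and divide by $\tau^2$. The quotient $(\phi_g-\phi_h)/\tau$ is bounded by $\|v_\tau\|_\infty$ and tends to $v_i$ almost everywhere on cell $i$. Dominated convergence gives (18). Differentiability of $p$ is not needed.

Now fix $h$ and $g$. For $\theta\in[0,1]$, define coordinatewise

$$h(\theta)=\log\big((1-\theta)e^h+\theta e^g\big),\qquad v(\theta)=h'(\theta).$$

Then $v_i'=-v_i^2$ and $v_i(0)=e^{g_i-h_i}-1$. Set

$$N(\theta)=e^{F(h(\theta))},\qquad \alpha(\theta)=\langle p(h(\theta)),v(\theta)\rangle,$$

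so that $N'=N\alpha$ is continuous.

Fix $\theta<1$. Write $p=p(h(\theta))$, $\Delta p=p(h(\theta+\tau))-p$, and $v_\tau=(h(\theta+\tau)-h(\theta))/\tau$. Then

$$\alpha(\theta+\tau)-\alpha(\theta)=\langle\Delta p,v_\tau\rangle+\langle\Delta p,v(\theta+\tau)-v_\tau\rangle+\langle p,v(\theta+\tau)-v(\theta)\rangle.$$

The middle term is $o(\tau)$, because $\Delta p\to0$ and $v(\theta+\tau)-v_\tau=O(\tau)$. By (18), the lower right Dini derivative satisfies

$$D_+\alpha\ge\operatorname{Var}_p(v)-\sum_ip_iv_i^2=-\alpha^2.$$

Hence $D_+N'=N(\alpha^2+D_+\alpha)\ge0$. A continuous function with an everywhere nonnegative lower right Dini derivative is nondecreasing. Thus $N$ is convex, and

$$e^{F(g)}=N(1)\ge N(0)+N'(0)=e^{F(h)}\sum_ip_i(h)e^{g_i-h_i}.\qquad\square$$

### A.4 Proof of Proposition 4.2

Translating all sites changes $F$ by a constant, so assume $\|y_i\|\le R_Y$. It suffices to treat $\varepsilon>0$. Indeed, as $\varepsilon\downarrow0$, the regularized $F$ and $p$ converge pointwise to the unregularized ones, and (A) passes to the limit. We verify the first hypothesis of Proposition 4.1.

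**Pointwise identities.** Fix $h$ and $v$, write $\phi=\phi_h$, and define the bounded smooth functions

$$\psi(x)=\sum_i\omega_i(x)v_i,\qquad \Gamma(x)=\varepsilon^{-1}\operatorname{Var}_{\omega(x)}(v).$$

Differentiation in $h$ and the law of total variance give

$$v^\top\nabla^2F(h)v=\int\Gamma\,d\mu,\qquad \operatorname{Var}_{p(h)}(v)=\operatorname{Var}_\mu(\psi)+\varepsilon\int\Gamma\,d\mu. \tag{19}$$

Differentiation in $x$ gives

$$\nabla\phi=\sum_i\omega_iy_i,\qquad \nabla^2\phi=\varepsilon^{-1}\operatorname{Cov}_\omega(y,y),\qquad \nabla\psi=\varepsilon^{-1}\operatorname{Cov}_\omega(v,y).$$

By Cauchy–Schwarz for covariances,

$$\|\nabla\phi\|\le R_Y,\qquad\langle\nabla\psi,z\rangle^2\le\Gamma\cdot z^\top\nabla^2\phi\,z\quad(z\in\mathbb R^d). \tag{20}$$

**The log-concave estimate.** We claim that

$$\operatorname{Var}_\sigma(\psi)\le2R_Y\sqrt{C_P}\int\Gamma\,d\sigma. \tag{21}$$

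First suppose that $d\sigma=e^{-W}dx$ with $W$ smooth and convex on $\mathbb R^d$. Let $\mathcal L=\Delta-\langle\nabla W,\nabla\rangle$. Write $\|\cdot\|_\sigma$ for the $L^2(\sigma)$ norm, using the Frobenius norm for matrices. For $\zeta\in C_c^\infty(\mathbb R^d)$, the integrated Bochner identity gives

$$\|\mathcal L\zeta\|_\sigma^2=\|\nabla^2\zeta\|_\sigma^2+\int\nabla\zeta^\top\nabla^2W\,\nabla\zeta\,d\sigma\ge\|\nabla^2\zeta\|_\sigma^2.$$

Also $\|\nabla\zeta\|_\sigma^2=-\int(\zeta-\int\zeta\,d\sigma)\,\mathcal L\zeta\,d\sigma$, so the Poincaré inequality gives $\|\nabla\zeta\|_\sigma\le\sqrt{C_P}\,\|\mathcal L\zeta\|_\sigma$. Integrating by parts and using these two bounds,

$$\int\nabla\zeta^\top\nabla^2\phi\,\nabla\zeta\,d\sigma=-\int\big\langle\nabla\phi,\ (\mathcal L\zeta)\nabla\zeta+\nabla^2\zeta\,\nabla\zeta\big\rangle\,d\sigma\le2R_Y\sqrt{C_P}\,\|\mathcal L\zeta\|_\sigma^2.$$

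With (20) and Cauchy–Schwarz, this yields

$$\Big(\int\psi\,\mathcal L\zeta\,d\sigma\Big)^2=\Big(\int\langle\nabla\psi,\nabla\zeta\rangle\,d\sigma\Big)^2\le2R_Y\sqrt{C_P}\,\|\mathcal L\zeta\|_\sigma^2\int\Gamma\,d\sigma.$$

The functions $\mathcal L\zeta$ are dense in the mean-zero subspace of $L^2(\sigma)$ (Cordero-Erausquin et al., 2004). Indeed, if $\chi\in L^2(\sigma)$ is orthogonal to all of them, then $\chi$ is smooth by elliptic regularity and $\mathcal L\chi=0$. For every cutoff $\eta\in C_c^\infty$ it follows that $\int\|\nabla(\eta\chi)\|^2d\sigma=\int\chi^2\|\nabla\eta\|^2d\sigma$. Expanding the cutoff shows that $\chi$ is constant. Letting $\mathcal L\zeta\to\psi-\int\psi\,d\sigma$ now proves (21).

For general $\sigma$, apply this to $\sigma*\mathcal N(0,\tau I)$. That law has a smooth positive log-concave density, and its Poincaré constant is at most $C_P+\tau$ by tensorization. Since $\psi$ and $\Gamma$ are bounded and continuous, (21) follows as $\tau\downarrow0$.

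**Change of measure.** By (21) and Assumption 2.1,

$$\operatorname{Var}_\mu(\psi)\le c_+\operatorname{Var}_\sigma(\psi)\le K_0\int\Gamma\,d\mu.$$

Substituting in (19) gives $\operatorname{Var}_{p(h)}(v)\le(K_0+\varepsilon)\,v^\top\nabla^2F(h)v$. □

### A.5 Proof of Theorem 5.1

We use a hypercube of perturbations, following Assouad (1983). Start from a reference source $\sigma$ with $p(0)=\nu$ that satisfies (A) with constant $K_\sigma$. Let $I(x)$ be the label at $h=0$. The excess energy of $\sigma$ is

$$\mathcal B(h)=\int(\phi_h-\phi_0-h_{I})\,d\sigma,$$

and the integrand is nonnegative. Write $|z|_\nu^2=\sum_iz_i^2/\nu_i$.

**The family.** Fix $0<\tau\le1/16$ and $\lfloor k/2\rfloor$ disjoint pairs $(i_l,j_l)$ of indices. Define $\delta_l>0$ by $\delta_l^2(1/\nu_{i_l}+1/\nu_{j_l})=\tau/n$. For signs $\theta_l\in\{-1,1\}$, put

$$z^\theta=\sum_l\theta_l\delta_l(e_{i_l}-e_{j_l}),\qquad d\mu_\theta=\big(1+z^\theta_{I}/\nu_{I}\big)\,d\sigma,\qquad \Lambda=|z^\theta|_\nu^2=\lfloor k/2\rfloor\frac\tau n.$$

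Since $n\nu_{\min}\ge1$, we have $|z_i^\theta|\le\nu_i/4$. Thus $\mu_\theta$ is a probability measure between $\frac34\sigma$ and $\frac54\sigma$. Its energy $E_\theta$ satisfies

$$\tfrac34\mathcal B(h)+\langle z^\theta,h\rangle\le E_\theta(h)-E_\theta(0)\le\tfrac54\mathcal B(h)+\langle z^\theta,h\rangle. \tag{22}$$

**Information in the sample.** Draw $\theta$ uniformly. Let $\bar\theta_l$ and $\bar z$ be the posterior means of $\theta_l$ and $z^\theta$. Fix all signs except $\theta_l$, and let $f_+$ and $f_-$ be the two joint densities of the sample. The mean square of the posterior mean of $\theta_l$, given the other signs, is

$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le n\sum_{i\in\{i_l,j_l\}}\big(\sqrt{\nu_i+\delta_l}-\sqrt{\nu_i-\delta_l}\big)^2\le2\tau.$$

The middle step is subadditivity of the squared Hellinger distance over products. By conditional Jensen, $\mathbb E\,\bar\theta_l^2\le2\tau$. Hence $\mathbb E|\bar z|_\nu^2\le2\tau\Lambda$.

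**What an estimator can gain.** For any probability vector $q$, (12) and the Gibbs variational principle give

$$\mathcal B(h)\ge\langle q-\nu,h\rangle-K_\sigma\,\mathrm{KL}(q\|\nu).$$

Choose $q=\nu-\frac43\bar z$ and use $\mathrm{KL}(q\|\nu)\le|q-\nu|_\nu^2$. For every $h$,

$$\tfrac34\mathcal B(h)+\langle\bar z,h\rangle\ge-\tfrac43K_\sigma|\bar z|_\nu^2.$$

Conditioning on the sample and the estimator's randomness in (22), we get $\mathbb E[E_\theta(\hat h)-E_\theta(0)]\ge-\frac83K_\sigma\tau\Lambda$. Suppose that, for some $c>0$ and every $\theta$,

$$\inf_h\big\{\tfrac54\mathcal B(h)+\langle z^\theta,h\rangle\big\}\le-c\Lambda. \tag{23}$$

Then (22) shows that the average risk, and hence the worst-case risk, is at least

$$\big(c-\tfrac83K_\sigma\tau\big)\Lambda. \tag{24}$$

**Part 1.** Let $\sigma$ be the Gumbel source in (4), so that $K_\sigma=1$. By the Gibbs principle, the infimum in (23) equals $-\frac54\mathrm{KL}(\nu-\frac45z^\theta\,\|\,\nu)$. For $|x|\le1/2$ we have $(1+x)\log(1+x)-x\ge x^2/3$. The infimum is therefore at most $-\frac4{15}\Lambda$, and we may take $c=1/4$. With $\tau=1/16$, (24) equals $\lfloor k/2\rfloor/(192n)\ge k/(576n)$.

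A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999). The Gumbel law is log-concave with variance $\pi^2/6$, so tensorization gives $C_P\le2\pi^2$. With $\kappa=5/3$ and $R_Y=1$, every $\mu_\theta$ has $K_0\le15$. Multiplying the sites by $K/15$ multiplies both $K_0$ and the minimax risk by $K/15$. This proves part 1.

**Part 2.** Let $\sigma$ be uniform on $[-1,1]^d$. The cells at $h=0$ are the orthants, so $p(0)=\nu$. Proposition 4.2 allows $K_\sigma=4/\pi<4/3$. All $|z_i^\theta|$ are equal, so $\|z^\theta\|_1=\sqrt\Lambda$.

Take $h=-\lambda\operatorname{sign}(z^\theta)$ with $\lambda>0$. The integrand of $\mathcal B(h)$ is at most $2\lambda$. The gap between the two largest scores at $x$ is $2\min_l|x_l|/\sqrt d$, so the integrand vanishes unless $\min_l|x_l|\le\lambda\sqrt d$. This event has probability at most $\lambda d^{3/2}$, and hence $\mathcal B(h)\le2d^{3/2}\lambda^2$. Minimizing $\frac52d^{3/2}\lambda^2-\lambda\sqrt\Lambda$ over $\lambda$ gives (23) with $c=1/(10d^{3/2})$. With $\tau=c/8$, (24) is at least $c\Lambda/2=k/(3200\,d^3n)$. □

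## B Further related work

**Stochastic semi-discrete optimization.** Genans et al. (2025b, Theorem 4.5) allow unbounded sources, including Gaussians. Their squared potential error has a leading term governed by the Hessian gap at the optimum, with an $o(1/T)$ remainder. They note that their restricted strong convexity constant is not quantified. Anonymous (2026) quantifies it on convex bodies. Taşkesen et al. (2021) obtain $O(1/T)$ for the entropic problem, with constants that grow as $\varepsilon\downarrow0$, whereas (10) is uniform in that limit. Genans (2026) and Gallouët et al. (2026) analyze SGD for different objectives, namely unbalanced transport and JKO steps.

**Curvature and stability.** Delalande (2022) bounds the entropic Hessian from below for sources on compact convex sets. Letrouit & Manole (2026) and Ruan (2026) prove dimension-free $W_2$ stability of potentials for strongly log-concave sources, the former through a generalized Bochner formula. Those results control potentials by a distance between targets. Our analysis needs control by the dual energy. Appendix A.4 uses the classical $L^2$ method for Brascamp–Lieb inequalities, as presented by Cordero-Erausquin et al. (2004).

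**Sources of the method.** Updates that are linear in exponentiated variables appear in the Wang–Landau algorithm (Fort et al., 2015), Soft-Bayes (Orseau et al., 2017), and online Sinkhorn (Mensch & Peyré, 2020). Two-sided exponential potentials are a standard tool for balanced allocations (Peres et al., 2015). Passing from a covariance bound to the tangent inequality of a homogeneous function parallels the entropic independence argument of Anari et al. (2021), where the inequalities are reversed. The linear averaging weights, and the constant phase before the decreasing steps, follow Lacoste-Julien et al. (2012) and Stich (2019).
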